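# The Computational Limits of Optimal Feature Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Sen and Adlam model transfer learning by ridgeless regression with a pretrained feature matrix of width $k$, chosen to minimize an explicit formula for the downstream risk. They minimize bias and variance analytically when eigenvectors are aligned, and use gradient descent in general. We show that the general problem cannot be solved efficiently, even approximately, unless $\mathsf P=\mathsf{NP}$. If the data covariance has condition number at most $\kappa$, it is NP-hard to approximate the optimal risk within a factor $c\kappa^{1/6}$. This holds for every large fixed $\kappa$, in the proportional regime, with all population quantities known. For covariances with a well-conditioned bulk, which include our hard instances, principal component analysis achieves a factor $O(\kappa)$. The best efficient guarantee is therefore polynomial in $\kappa$. Extra width removes the obstruction: a spectral method of width $k\lceil\log_2\kappa\rceil$ is within a constant of the best width-$k$ representation, whereas no constant multiple of $k$ suffices. The main step is a robust hardness theorem for factor analysis with only seven groups of variables, proved using quantum expanders.

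## 1 Introduction

Pretraining compresses what is known about a family of tasks into a limited number of features, which are then reused on tasks with few samples. Most theory asks how much upstream data this requires. A second question remains even with unlimited upstream data: if the distributions of covariates and tasks are known exactly, can the best $k$ features be found?

Li, Sen and Adlam [14] give a model in which this question is precise. Each downstream task is a Gaussian linear regression with covariance $\Sigma$ and coefficient $\beta=B^\star\alpha$. The learner interpolates its data under a penalty that favors the span of a pretrained matrix $\widehat B\in\mathbb R^{p\times k}$. They derive the asymptotic risk and its fine-grained bias-variance decomposition, and define the *end-to-end predictor* by minimizing this risk over $\widehat B$. When $\widehat B\widehat B^\top$ shares eigenvectors with $\Sigma$ and the width is unrestricted, the bias and the variance each reduce to a convex program with an explicit solution. Otherwise they run backpropagation, without an optimality guarantee.

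We determine, up to the exponent of the condition number, what guarantee an efficient method can have. The difficulty lies in the fine-grained bias. To make it small, a narrow representation may have to explain all the correlations between several groups of variables, and this can encode satisfiability.

### 1.1 Contributions

1. **A lower bound at constant condition number.** The optimal width-$k$ risk is NP-hard to approximate within $c\kappa^{1/6}$, even with width $(1+c)k$ (Theorem 4.1). The bound covers the averaged and minimax objectives of [14], as well as the true finite-sample risk.

2. **Hardness of factor analysis with seven blocks.** Fitting a low-rank positive semidefinite matrix to prescribed off-diagonal blocks is NP-hard with seven blocks, bounded operator norms, and a constant gap in both rank and normalized error (Theorem 4.4).

3. **An upper bound.** For covariances with a well-conditioned bulk, running PCA separately in $J$ spectral bands of $\Sigma$ gives width $Jk$ and approximation factor $O(\kappa^{1/J})$ (Theorem 5.2).

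4. **A lower bound on widening.** When $\kappa$ is unrestricted, width $Jk$ does not permit even a factor $2^{\sqrt p}$, for any constant $J$ (Theorem 5.3).

**Organization:** Section 2 describes the model and earlier work. Section 3 estimates the risk by a weighted matrix norm. Section 4 states the main lower bound, and Section 5 studies wider representations. Proofs are in Section 6 and Appendix A.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[P,T]=PT-TP$. The Frobenius distance from $K$ to the matrices of rank at most $j$ is $\tau_j(K)$. For a block matrix, $\operatorname{off}(K)$ is $K$ with its diagonal blocks set to zero. Constants $c,C>0$ are universal unless a dependence is shown.

### 2.1 Setting

A downstream task provides $n$ samples
$$y=X\beta+\varepsilon,\qquad \beta=B^\star\alpha,\qquad B^\star\in\mathbb R^{p\times q}.$$
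The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of them, with $\sigma>0$. The task vector $\alpha$ has mean zero and covariance $q^{-1}\Sigma_\alpha$. Thus $\beta$ has covariance $FF^\top$, where
$$F=q^{-1/2}B^\star\Sigma_\alpha^{1/2}.$$
We normalize $I\preceq\Sigma\preceq\kappa I$. A pretraining algorithm receives $(\Sigma,B^\star,\Sigma_\alpha,\sigma,n,k)$ exactly. In the lower bounds, its inputs and outputs are rational.

### 2.2 Ridgeless Regression with a Width-$k$ Representation

By [14, Proposition 2.2], the downstream estimator is
$$\hat\beta=\arg\min\{b^\top\Gamma b:\ Xb=y\}.$$
The penalty $\Gamma$ is obtained by applying a continuous, strictly decreasing function to the eigenvalues of $\widehat B\widehat B^\top$. This function equals $\lambda+\lambda_\beta$ at zero and tends to $\lambda_\beta$ at infinity, where $\lambda,\lambda_\beta>0$ are tuning parameters [14, Remark 2.3]. Dividing $\Gamma$ by $\lambda+\lambda_\beta$ does not change $\hat\beta$. Optimizing over $\widehat B\in\mathbb R^{p\times k}$ and the tuning parameters is therefore the same as optimizing over
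$$\mathcal G_k=\{\Gamma:\ 0\prec\Gamma\preceq I,\ \operatorname{rank}(I-\Gamma)\le k\}.$$

The finite-sample risk and fine-grained bias [1] are
$$R=\mathbb E_{X,\varepsilon}\|\Sigma^{1/2}(\hat\beta-\beta)\|^2,\qquad B=\|\Sigma^{1/2}(\mathbb E_{X,\varepsilon}\hat\beta-\beta)\|^2 .$$
Their asymptotic counterparts in [14] are defined as follows. Let $(t_i,w_i)$ be the eigenpairs of $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$. Put $x_i=(1+t_ib_0)^{-1}$, where $b_0>0$ solves $\sum_ix_i=p-n$. Then
$$\mathfrak B=\sum_it_ix_i^2\langle w_i,\Gamma^{1/2}\beta\rangle^2,\qquad \mathcal V=\frac{\sum_i(1-x_i)^2}{\sum_ix_i(1-x_i)},\qquad \mathfrak R=(1+\mathcal V)\mathfrak B+\sigma^2\mathcal V .$$
The superscript $\mathsf{avg}$ denotes expectation over $\alpha$. Below, *averaged risk* may be read throughout as $\mathfrak R^{\mathsf{avg}}$ or throughout as $R^{\mathsf{avg}}$. Its infimum over $\mathcal G_k$ is $\mathrm{OPT}_k$. With the first reading, this is the value of the problem defining the end-to-end predictor [14, Definition 4.1].

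### 2.3 Related Work

Several papers optimize a regression penalty without a width constraint. Wu and Xu [21] and Amari et al. [3] identify weightings that minimize bias or variance. Jin, Balasubramanian and Paul [13] find the optimal generalized ridge penalty. Oravkin and Rebeschini [16] find the best response-linear interpolator, and Varma and Hassibi [20] optimize over separable convex potentials. Sun et al. [18] and Njaradi et al. [15] study narrow representations built from principal components, with the predictor confined to their span. In [14], the predictor also keeps access to the raw covariates. We know of no earlier hardness result or approximation guarantee for this width-constrained problem.

The closest complexity result is due to Tunçel, Vavasis and Xu [19]. They prove that decomposing a matrix into a diagonal part and a low-rank positive semidefinite part is NP-hard, even approximately. We borrow their use of Schur complements to turn free diagonal entries into free off-diagonal entries. The block-diagonal version was studied through semidefinite programming by Saunderson et al. [17]. Hardness is also known for weighted low-rank approximation [9] and matrix completion [12].

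These results do not give Theorem 4.1. Our passage from factor analysis to transfer learning uses one spectral scale of $\Sigma$ per diagonal block. The instances of [19] have unboundedly many blocks, so they lead to exponentially large $\kappa$, outside the assumptions of [14]. Constant $\kappa$ requires a bounded number of blocks and a dimension-free error gap.

Two further ingredients have earlier sources. Quantum expanders were used as constant-size tests of a high-dimensional object by Aharonov et al. [2]. Packing many matrix relations into a few block matrices is a classical device in matrix classification problems [8].

## 3 A Two-Sided Estimate for Downstream Risk

**Assumption 3.1.** For a constant $M\ge2$, we have $n\ge16$ and $2n\le p\le Mn$, and at most $n/4$ eigenvalues of $\Sigma$ exceed $M$. We call such an instance *$M$-regular*.

The large eigenvalues of $\Sigma$, its eigenvectors, and $B^\star$ are arbitrary. Define
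$$\Phi(\Gamma,\beta)=\|\Sigma^{-1/2}\Gamma\beta\|^2,\qquad \Phi^{\mathsf{avg}}(\Gamma)=\|\Sigma^{-1/2}\Gamma F\|_F^2 .$$

**Proposition 3.2.** On an $M$-regular instance, every $\beta$ and every $0\prec\Gamma\preceq I$ satisfy
$$\min(B,\mathfrak B)\ge\frac\Phi4,\qquad \min(R,\mathfrak R)\ge\frac\Phi4+\frac{\sigma^2}M .$$
If also $\operatorname{rank}(I-\Gamma)\le n/4$, then $\max(R,\mathfrak R)\le CM^5(\Phi+\sigma^2)$.

The proof is in Appendix A. It requires no bound on $\kappa$ or on $\|\Gamma^{-1}\|$.

**Remark 3.3 (Source of the difficulty).** If $I-\Gamma$ could be any matrix of rank at most $k$, a singular value decomposition would minimize $\Phi^{\mathsf{avg}}$ [7]. A penalty, however, is symmetric. Suppose that $\Sigma^{-1}=E^\top D^{-2}E$ and $F=E^\top D$ with $D=\operatorname{diag}(1,\Lambda)$. For $Y=E\Gamma E^\top$,
$$\Phi^{\mathsf{avg}}=Y_{11}^2+Y_{22}^2+(\Lambda^2+\Lambda^{-2})Y_{12}^2 .$$
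When $\Lambda$ is large, a good representation must make $EE^\top$ nearly diagonal by subtracting a low-rank positive semidefinite matrix. This is a factor analysis problem.

## 4 Hardness of Downstream-Optimal Feature Transfer

**Theorem 4.1.** There are universal constants $c,C,\kappa_0>0$ such that the following holds for every fixed $\kappa\ge\kappa_0$. Consider $2$-regular instances with
$$p=2n,\quad k\le n/4,\quad \sigma=1,\quad\Sigma_\alpha=I,\quad I\preceq\Sigma\preceq\kappa I,\quad\|B^\star\|^2\le\kappa .$$
It is NP-hard to distinguish between two cases.

- **(i) One representation is good for all tasks.** Some $\Gamma\in\mathcal G_k$ with $\Gamma\succeq\frac34I$ has $\max(R,\mathfrak R)\le C(1+\|\alpha\|^2)$ for every $\alpha$.
- **(ii) Every representation has large bias.** Every $\Gamma\in\mathcal G_{(1+c)k}$ has $\min(B^{\mathsf{avg}},\mathfrak B^{\mathsf{avg}})\ge c\kappa^{1/6}$.

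Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always returns $\Gamma\in\mathcal G_{(1+c)k}$ with averaged risk at most $c\kappa^{1/6}\,\mathrm{OPT}_k$.

**Remark 4.2 (The assumptions of [14] hold).** For fixed $\kappa$, the dimensions $n,p,q,k$ of our instances are all proportional. The covariance and the representation in (i) satisfy [14, Assumption 3.1] with a dimension-free constant.

**Remark 4.3 (Minimax risk and ridge penalties).** The worst-case risk over $\|\alpha\|\le1$ is at most $2C$ in case (i). It is always at least the averaged risk, since $\Sigma_\alpha=I$. The theorem therefore also holds for the minimax objective of [14, Remark 4.2]. The bound on $B^{\mathsf{avg}}$ in (ii) persists if interpolation is replaced by a ridge penalty $\lambda_0b^\top\Gamma b$ with any deterministic $\lambda_0>0$; see Appendix A.

Theorem 4.1 rests on the following result.

**Theorem 4.4 (Factor analysis with seven blocks).** There are a universal integer $\rho_0$, a positive function $\epsilon(\rho)$, and a polynomial-time map from Boolean formulas to pairs $(A,k)$ with the following properties. The matrix $A\in\mathbb Q^{q\times q}$ is symmetric and has a $7\times7$ block partition with zero diagonal blocks. Moreover $\|A\|\le\rho_0$ and $k=11q/17$.

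- **(i)** If the formula is satisfiable, then $\operatorname{off}(\Delta)=A$ for some $0\preceq\Delta\preceq\rho_0I$ of rank at most $k$.
- **(ii)** If it is unsatisfiable, then for every $\rho\ge1$, every $0\preceq\Delta\preceq\rho I$ of rank at most $(1+\epsilon(\rho))k$ satisfies
$$\|\operatorname{off}(\Delta)-A\|_F^2\ge\epsilon(\rho)\,q .$$

## 5 Wider Representations

### 5.1 Band-Wise PCA

The hard instances couple different spectral scales of $\Sigma$. Giving each scale its own features removes this coupling.

**Definition 5.1 (Band-wise PCA).** Split $[1,\kappa]$ into $J$ disjoint intervals with endpoints $\kappa^{a/J}$, $0\le a\le J$. Let $P_1,\dots,P_J$ be the corresponding spectral projections of $\Sigma$. Let $\Pi_a$ project onto the top $\min(k,\operatorname{rank}P_aF)$ left singular vectors of $P_aF$. Output
$$\Gamma=I-(1-\delta)\Pi,\qquad \Pi=\sum_a\Pi_a,\qquad\delta=\frac{\sigma}{\sigma+\|F\|_F}.$$

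This takes $J+1$ symmetric eigendecompositions, which we count as polynomial-time operations.

**Theorem 5.2.** On an $M$-regular instance with $Jk\le n/4$, band-wise PCA returns $\Gamma\in\mathcal G_{Jk}$ with averaged risk at most
$$CM^6\kappa^{1/J}\,\mathrm{OPT}_k .$$
If $\Sigma$ and $FF^\top$ commute, a width-$k$ representation with averaged risk at most $CM^6\,\mathrm{OPT}_k$ can be read off from their common eigenbasis.

Taking $J=1$ and assuming $\mathsf P\ne\mathsf{NP}$, the best efficient factor at width $k\le n/4$ on $2$-regular instances lies between $c\kappa^{1/6}$ and $C\kappa$. Taking $J=\lceil\log_2\kappa\rceil$ gives a constant factor. The last statement of the theorem shows that misalignment between data and tasks is necessary for the gap in Theorem 4.1.

### 5.2 Constant Widening Does Not Suffice

**Theorem 5.3.** Fix an integer $J\ge1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm returns, on every $2$-regular instance with $k\lceil\log_2\kappa\rceil\le n/4$, a representation $\Gamma\in\mathcal G_{Jk}$ with averaged risk at most $2^{\sqrt p}\,\mathrm{OPT}_k$.

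Thus the widening needed for a constant approximation factor is unbounded, and it is at most $\lceil\log_2\kappa\rceil$.

## 6 Proofs of Main Results

The main obstacle is that a free diagonal block can mix all of its coordinates. With only seven blocks, we cannot assign a separate gadget to each Boolean variable. We instead encode the entire assignment in one unknown matrix. A quantum expander supplies a bounded number of commutation relations that force this matrix to be nearly diagonal, with no loss depending on the dimension. We pack all the relations into two matrix equations, rewrite those as a rank condition with five unknown matrices, and realize each unknown through one diagonal block. Two more blocks hold the rows and columns of the rank condition.

### 6.1 Proof of Theorem 4.4

We use two published results.

**Fact 6.1 (Feige [6]).** There are $\epsilon_0>0$ and a polynomial-time reduction from satisfiability to formulas with exactly three literals per clause and exactly five occurrences per variable. Satisfiable inputs give satisfiable formulas. For unsatisfiable inputs, every assignment violates at least an $\epsilon_0$ fraction of the clauses.

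**Fact 6.2 (Gross and Eisert [10, Observation 1]).** For every odd $\ell\ge3$ there are eight unitaries $U_s\in\mathbb C^{\ell\times\ell}$ such that every traceless $W$ satisfies
$$\Big\|\frac18\sum_sU_sWU_s^*\Big\|_F\le\frac{5\sqrt2}8\|W\|_F .$$
They are explicit products of Fourier matrices, shifts and diagonal matrices of roots of unity, so their entries can be approximated in polynomial time.

#### 6.1.1 Preliminary Lemmas

**Lemma 6.3.** For odd $\ell\ge3$, one can compute in time polynomial in $\ell$ matrices $T_1,\dots,T_{16}\in\mathbb Q^{\ell\times\ell}$ of norm at most $2$ such that every real $W$ satisfies
$$\sum_s\|[W,T_s]\|_F^2\ge\Big\|W-\frac{\operatorname{tr}W}{\ell}I\Big\|_F^2 .$$

*Proof.* We may assume $\operatorname{tr}W=0$. Expanding the squares and applying Fact 6.2 gives
$$\sum_s\|[W,U_s]\|_F^2=\sum_s\|W-U_sWU_s^*\|_F^2\ge(16-10\sqrt2)\|W\|_F^2\ge\tfrac{25}{16}\|W\|_F^2 .$$
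Since $W$ is real, the left side equals the sum of the squared commutator norms with the sixteen matrices $\operatorname{Re}U_s$ and $\operatorname{Im}U_s$. Round each of these to a rational matrix within operator distance $1/32$. The square root of the sum changes by at most $\sqrt{16}\cdot\frac2{32}\|W\|_F=\frac14\|W\|_F$. ∎

**Lemma 6.4.** Let $K=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&\Omega\end{pmatrix}$, where $\Omega$ is $s\times s$ and $\|K\|,\|\Omega^{-1}\|\le\rho$. Its Schur complement $K/\Omega=K_{11}-K_{12}\Omega^{-1}K_{21}$ satisfies
$$\tau_j(K/\Omega)\le C(\rho)\,\tau_{j+s}(K).$$

*Proof.* Block elimination and scaling give $U,U'$ of norm at most $C(\rho)$ such that $UKU'=\operatorname{diag}(K/\Omega,\ \|K/\Omega\|I_s)$. The Eckart–Young theorem gives $\tau_{j+s}(UKU')=\tau_j(K/\Omega)$. Finally, $\tau_{j+s}(UKU')\le\|U\|\|U'\|\tau_{j+s}(K)$. ∎

#### 6.1.2 From a Formula to Two Matrix Equations

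Take a formula from Fact 6.1. Give each clause five *slots*, three for its literals and two for slack, and let $N$ be the total number of slots. Slot $o$ has sign $s_o=-1$ if it holds a negated literal, and $s_o=1$ otherwise. Let $\pi$ be a permutation that cycles through the five occurrences of each variable and fixes the slack slots.

A vector $x\in\{\pm1\}^N$ invariant under $\pi$ describes an assignment, with $+1$ meaning true. A clause is satisfied exactly when its two slack entries can be chosen so that
$$\sum_{o\text{ in the clause}}s_ox_o=1. \tag{1}$$
Indeed, (1) says that exactly three of the five terms are positive.

Let $\ell-1$ be the least power of two that is at least $N$, and put $m=N\ell$. Define the following matrices on $\mathbb R^N\otimes\mathbb R^\ell$.

- $S=\operatorname{diag}(s)\otimes I$.
- $O=O_0\otimes I$, where $O_0$ is block diagonal with a $5\times5$ all-ones block for each clause.
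- $\widehat T_i=I\otimes T_i$ for $i\le16$.
- $\widehat T_{17}$ is diagonal with entries $h_{o,l}$. The vector $h_o\in\mathbb R^\ell$ is row $o$ of the Sylvester–Hadamard matrix of order $\ell-1$, followed by a zero.
- $\widehat T_{18}$ is the permutation matrix of $\pi$, tensored with $I$.

We wish to enforce
$$[P,\widehat T_i]=0\quad(i\le18),\qquad P^2=I,\qquad OSPO=O. \tag{2}$$
Put $d=20m$ and $\Theta=\operatorname{diag}(1,\dots,20)\otimes I_m$. Consider the two equations
$$[Z,\Theta]=0,\qquad ZK_1Z+ZK_2+K_3Z+K_4=0 \tag{3}$$
in an unknown $Z\in\mathbb R^{d\times d}$. The first says that $Z=\operatorname{diag}(P_1,\dots,P_{20})$. Block $(i,j)$ of the second expression is then
$$P_i(K_1)_{ij}P_j+P_i(K_2)_{ij}+(K_3)_{ij}P_j+(K_4)_{ij}.$$
Choose $K_1,\dots,K_4$ so that these blocks are as follows, with all other blocks zero.

| Block | Expression |
|---|---|
| $(i,i)$, $i\le18$ | $P_i\widehat T_i-\widehat T_iP_i$ |
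| $(i,i+1)$, $i\le18$ | $P_i-P_{i+1}$ |
| $(19,19)$ | $P_{19}^2-I$ |
| $(19,20)$ | $P_{19}O-P_{20}$ |
| $(20,20)$ | $OSP_{20}-O$ |

The matrices $K_1,\dots,K_4$ are rational and have universally bounded norms.

**Lemma 6.5.** If the formula is satisfiable, (3) has a solution of norm at most $5$. Otherwise, for every $Z$ with $\|Z\|\le\rho$, one of the two expressions in (3) has Frobenius norm at least $c(\rho)\sqrt d$.

*Proof.* A satisfying assignment gives a $\pi$-invariant $x$ obeying (1) in every clause. Then $P=\operatorname{diag}(x)\otimes I$ solves (2), and $Z=\operatorname{diag}(P,\dots,P,PO)$ solves (3).

Conversely, suppose that $\|Z\|\le\rho$ and both expressions have Frobenius norm at most $\delta\sqrt d$. Write $U\approx U'$ if $\|U-U'\|_F\le C(\rho)\delta\sqrt m$. On matrices of operator norm at most $C(\rho)$, this relation is preserved by a bounded number of sums and products.

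Block $(i,j)$ of $[Z,\Theta]$ is $(j-i)Z_{ij}$. Hence $Z\approx\operatorname{diag}(P_1,\dots,P_{20})$, where $P_i=Z_{ii}$. The table gives $P_i\approx P:=P_1$ for $i\le19$, and $P_{20}\approx PO$. Thus $P$ satisfies all the relations in (2) up to $\approx$.

Partition $P$ into $\ell\times\ell$ blocks, and define $\bar P_{oo'}=\operatorname{tr}(P_{oo'})/\ell$. The matrix $\bar P$ is an average of principal submatrices of $P$, so $\|\bar P\|\le\rho$. Lemma 6.3, summed over the blocks, gives $P\approx\bar P\otimes I$.

For $o\ne o'$ we have $\|h_o-h_{o'}\|^2=2(\ell-1)\ge\ell$. Therefore
$$\|[\bar P\otimes I,\widehat T_{17}]\|_F^2\ge\ell\sum_{o\ne o'}\bar P_{oo'}^2 .$$
It follows that $P\approx\operatorname{diag}(z)\otimes I$, where $z_o=\bar P_{oo}$. Let $x_o\in\{\pm1\}$ be a nearest sign to $z_o$. Since $|z_o-x_o|\le|z_o^2-1|$ and $P^2\approx I$, we obtain
$$P\approx\operatorname{diag}(x)\otimes I .$$

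Substitute this matrix into (2). Each slot with $x_o\ne x_{\pi(o)}$ contributes at least $\ell$ to a squared residual, as does each clause violating (1). There are thus at most $C(\rho)\delta^2N$ such slots and clauses.

Assign each variable the value at its first occurrence. A violated clause either violates (1) or contains a variable whose occurrences disagree. Each variable occurs five times, so at most $C(\rho)\delta^2N$ clauses are violated. In the unsatisfiable case this number is at least $\epsilon_0N/5$, which forces $\delta\ge c(\rho)$. ∎

#### 6.1.3 From the Equations to a Rank Condition

For $Z_1,\dots,Z_5\in\mathbb R^{d\times d}$, define the $3d\times4d$ matrix
$$\mathcal M=\begin{pmatrix}
Z_1-Z_3&Z_1-Z_4&Z_1-Z_5&0\\
Z_2-Z_3&Z_2\Theta-\Theta Z_4&Z_2K_2+K_3Z_5+K_4&-Z_2K_1\\
0&0&Z_5&I
\end{pmatrix}.$$
Each of $Z_1,Z_2$ appears in a single block row, multiplied on the right by constants. Each of $Z_3,Z_4,Z_5$ appears in a single block column, multiplied on the left by constants. Consequently
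$$\mathcal M=\mathcal M_0+\sum_{e=1}^5L_eZ_e(L_e')^\top \tag{4}$$
for rational matrices $\mathcal M_0$, $L_e\in\mathbb Q^{3d\times d}$ and $L'_e\in\mathbb Q^{4d\times d}$ of universally bounded norm. Each $L_e$ and each $L_e'$ contains a block $\pm I$, so its singular values are at least one.

**Lemma 6.6.** If the formula is satisfiable, then $\operatorname{rank}\mathcal M=d$ for some $Z_1,\dots,Z_5$ of norm at most $5$. Otherwise, $\tau_d(\mathcal M)\ge c(\rho)\sqrt d$ whenever all $\|Z_e\|\le\rho$.

*Proof.* The Schur complement of the bottom right block is
$$\begin{pmatrix}
Z_1-Z_3&Z_1-Z_4&Z_1-Z_5\\
Z_2-Z_3&Z_2\Theta-\Theta Z_4&Z_2K_1Z_5+Z_2K_2+K_3Z_5+K_4
\end{pmatrix}.$$
It vanishes when all five unknowns equal a solution of (3).

If $\tau_d(\mathcal M)\le\delta\sqrt d$, Lemma 6.4 with $j=0$ bounds its Frobenius norm by $C(\rho)\delta\sqrt d$. Its four difference blocks then give $Z_e\approx Z_1$ for all $e$. Its other two blocks show that $Z_1$ solves (3) up to $\approx$. In the unsatisfiable case, Lemma 6.5 gives $\delta\ge c(\rho)$. ∎

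#### 6.1.4 From the Rank Condition to Seven Blocks

Let $V_e=\operatorname{diag}(L_e,L'_e)\in\mathbb Q^{7d\times2d}$, so that $V_e^\top V_e\succeq I$. Put
$$V=(V_1\ \cdots\ V_5),\qquad A_0=\begin{pmatrix}0&\mathcal M_0\\\mathcal M_0^\top&0\end{pmatrix},\qquad A=\begin{pmatrix}A_0&V\\V^\top&0\end{pmatrix}.$$
Partition $A$ into seven blocks of sizes $3d,4d,2d,2d,2d,2d,2d$. Thus $q=17d$, and we set $k=11d$. The construction takes polynomial time, and $\|A\|$ is universally bounded.

Consider any symmetric matrix with off-diagonal part $A$. Write $\Omega_1,\dots,\Omega_5$ for its last five diagonal blocks, and $\Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_5)$. If $\Omega$ is invertible, then by (4) the upper right $3d\times4d$ block of its Schur complement is $\mathcal M$ evaluated at
$$Z_e=-(\Omega_e^{-1})_{12}. \tag{5}$$

**Proof of (i).** Take the matrices $Z_e$ of Lemma 6.6, and define
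$$\Omega_e^{-1}=\begin{pmatrix}6I&-Z_e\\-Z_e^\top&6I\end{pmatrix}\succeq I,\qquad
H=\begin{pmatrix}(\mathcal M\mathcal M^\top)^{1/2}&\mathcal M\\\mathcal M^\top&(\mathcal M^\top\mathcal M)^{1/2}\end{pmatrix}.$$
The singular value decomposition of $\mathcal M$ shows that $H\succeq0$ and $\operatorname{rank}H=d$. Hence
$$\Delta=\begin{pmatrix}H+V\Omega^{-1}V^\top&V\\V^\top&\Omega\end{pmatrix}$$
is positive semidefinite, has rank $11d$, and has universally bounded norm. By (4), $\operatorname{off}(\Delta)=A$.

**Proof of (ii).** Let the formula be unsatisfiable, and suppose that
$$0\preceq\Delta\preceq\rho I,\qquad\operatorname{rank}\Delta\le k+\delta^2d,\qquad\|\operatorname{off}(\Delta)-A\|_F\le\delta\sqrt d .$$
It suffices to show that $\delta\ge c(\rho)$. Note that $\tau_k(\Delta)\le\rho\delta\sqrt d$.

Let $\Delta'$ have the diagonal blocks of $\Delta$ and off-diagonal part $A$. Put $\gamma=(\rho+\|A\|)^{-1}$. Then $\|\Delta-\Delta'\|_F\le\delta\sqrt d$ and $\|\Delta'\|\le1/\gamma$.

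We first show that each diagonal block $\Omega_e\succeq0$ has few small eigenvalues. Let $\nu_e$ be the number below $\gamma/2$, and let $u$ lie in the span of their eigenvectors. Define $z\in\mathbb R^q$ to equal $-\gamma V_eu$ on the first $7d$ coordinates, $u$ on the block of $\Omega_e$, and zero elsewhere. Since $\|V_e\|\le\|A\|$, we have $\|z\|^2\le2\|u\|^2$. Also,
$$z^\top\Delta'z\le\gamma\|V_eu\|^2-2\gamma\|V_eu\|^2+\frac\gamma2\|u\|^2\le-\frac\gamma2\|u\|^2\le-\frac\gamma4\|z\|^2 .$$
Because $\Delta\succeq0$, the matrix $\Delta-\Delta'$ has at least $\nu_e$ eigenvalues of at least $\gamma/4$. Therefore $\nu_e\gamma^2/16\le\delta^2d$.

Raise these $\nu_e$ eigenvalues of $\Omega_e$ to $\gamma/2$. For each $e$, the change has Frobenius norm at most $2\delta\sqrt d$. The resulting matrix $\Delta''$ satisfies
$$\operatorname{off}(\Delta'')=A,\qquad \|\Delta''\|,\ \|\Omega^{-1}\|\le C(\rho),\qquad\tau_{11d}(\Delta'')\le C(\rho)\delta\sqrt d ,$$
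where $\Omega$ now denotes the modified blocks.

Lemma 6.4 with $s=10d$ gives $\tau_d(\Delta''/\Omega)\le C(\rho)\delta\sqrt d$. Passing to a submatrix cannot increase $\tau_d$. The same bound therefore holds for $\mathcal M$ at the matrices (5), whose norms are at most $2/\gamma$. Lemma 6.6 now gives $\delta\ge c(\rho)$. ∎

### 6.2 Proof of Theorem 4.1

The next lemma embeds factor analysis into feature transfer. We allow any number of blocks, so that it also applies in Section 6.4.

**Lemma 6.7.** Let $A\in\mathbb Q^{q\times q}$ be symmetric, with $t\ge2$ diagonal blocks, all zero. Let $\rho,\Lambda\ge1$ be integers with $\|A\|\le\rho$. Put
$$w=2\rho t,\qquad\kappa_\Lambda=2w^2\Lambda^{2(t-1)}.$$
One can construct in polynomial time a $2$-regular instance with $\sigma=1$, $\Sigma_\alpha=I$, $I\preceq\Sigma\preceq\kappa_\Lambda I$, $\|B^\star\|^2\le\kappa_\Lambda$, and
$$p=2n,\qquad n=4p_0\lceil\log_2\kappa_\Lambda\rceil\quad\text{for some }q\le p_0\le tq .$$
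For every $j$, this instance has the following properties.

- **(a)** If $\operatorname{off}(\Delta)=A$ for some $0\preceq\Delta\preceq\rho I$ of rank at most $j$, then some $\Gamma\in\mathcal G_j$ with $\Gamma\succeq\frac34I$ satisfies $\Phi(\Gamma,B^\star\alpha)\le\|\alpha\|^2$ for all $\alpha$.
- **(b)** For every $\Gamma\in\mathcal G_j$, there is $0\preceq\Delta\preceq w^2I$ of rank at most $j$ such that
$$\Phi^{\mathsf{avg}}(\Gamma)\ge\frac{\Lambda^2}{4w^4q}\|\operatorname{off}(\Delta)-A\|_F^2 .$$

*Proof.* Let $\iota_a$ be the coordinate embedding of block $a$ into $\mathbb R^q$. Form $E$ by placing side by side $2\rho I_q$ and the matrices $\iota_a+\iota_bA_{ba}$ for all $a<b$. Its number of columns $p_0$ lies between $q$ and $tq$, and
$$\operatorname{off}(EE^\top)=A,\qquad4\rho^2I\preceq EE^\top\preceq\Big(4\rho^2+\tbinom t2(1+\rho^2)\Big)I\preceq w^2I .$$
Let $D$ equal $\Lambda^{a-1}I$ on block $a$. Define
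$$\Sigma^{-1}=\operatorname{diag}\left(\frac{E^\top D^{-2}E+\Lambda^{-2(t-1)}I_{p_0}}{2w^2},\ I_{p-p_0}\right),\qquad B^\star=\frac1w\begin{pmatrix}E^\top D\\0\end{pmatrix}.$$
These matrices are rational and satisfy the stated norm bounds. At most $p_0\le n/4$ eigenvalues of $\Sigma$ differ from one, so the instance is $2$-regular.

For any $\Gamma$, let $\Gamma_{11}$ be its leading $p_0\times p_0$ block, and put $Y=E\Gamma_{11}E^\top$. Then
$$\Phi(\Gamma,B^\star\alpha)=\frac{\|D^{-1}YD\alpha\|^2+\Lambda^{-2(t-1)}\|\Gamma_{11}E^\top D\alpha\|^2}{2w^4}+\frac{\|\Gamma_{21}E^\top D\alpha\|^2}{w^2}. \tag{6}$$

For (a), take $\Gamma=\operatorname{diag}\big(I-E^+\Delta(E^+)^\top,\ I\big)$. The subtracted matrix is positive semidefinite, has rank at most $j$, and has norm at most $\rho/(4\rho^2)\le1/4$. Since $EE^+=I$, the matrix $Y=EE^\top-\Delta$ is block diagonal and commutes with $D$. Thus (6) is at most
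$$\frac{w^4+w^2}{2w^4}\|\alpha\|^2\le\|\alpha\|^2 .$$

For (b), take $\Delta=E(I-\Gamma_{11})E^\top$. It has the required rank and norm, and $\operatorname{off}(Y)=A-\operatorname{off}(\Delta)$. Block $(a,b)$ of $D^{-1}YD$ is $\Lambda^{b-a}Y_{ab}$. Since $Y$ is symmetric,
$$\|D^{-1}YD\|_F^2\ge\Lambda^2\sum_{a<b}\|Y_{ab}\|_F^2=\frac{\Lambda^2}2\|\operatorname{off}(Y)\|_F^2 .$$
Averaging the first term of (6) over $\alpha$ proves (b). ∎

**Proof of Theorem 4.1.** Apply Lemma 6.7 to the output of Theorem 4.4, with $t=7$ and $\rho=\rho_0$. Then $w$ is a universal constant. For $\kappa\ge2w^2$, choose
$$\Lambda=\big\lfloor(\kappa/(2w^2))^{1/12}\big\rfloor .$$
This gives $\kappa_\Lambda\le\kappa$ and $\Lambda^2\ge c\kappa^{1/6}$. Also $k\le q\le n/4$.

If the formula is satisfiable, Lemma 6.7(a) and Proposition 3.2 give case (i). Otherwise, put $\epsilon=\epsilon(w^2)$. By Lemma 6.7(b), every $\Gamma\in\mathcal G_{(1+\epsilon)k}$ satisfies
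$$\Phi^{\mathsf{avg}}(\Gamma)\ge\frac{\epsilon\Lambda^2}{4w^4}\ge c_1\kappa^{1/6} \tag{7}$$
for a universal $c_1>0$. Proposition 3.2 then gives case (ii).

Finally, suppose an algorithm achieves the factor $c\kappa^{1/6}$ at width $(1+c)k$. The quantity
$$\Phi^{\mathsf{avg}}(\Gamma)=q^{-1}\operatorname{tr}\big(B^{\star\top}\Gamma\Sigma^{-1}\Gamma B^\star\big)$$
can be computed exactly from its output. For a satisfiable formula it is at most $8Cc\kappa^{1/6}$, by case (i) and Proposition 3.2. For small enough $c$, comparison with (7) decides satisfiability. ∎

### 6.3 Proof of Theorem 5.2

Put $\tau=\tau_k(\Sigma^{-1/2}F)$. For $\Gamma'\in\mathcal G_k$, the matrix $\Sigma^{-1/2}(I-\Gamma')F$ has rank at most $k$, so $\Phi^{\mathsf{avg}}(\Gamma')\ge\tau^2$. Proposition 3.2 gives
$$\mathrm{OPT}_k\ge\tau^2/4+\sigma^2/M. \tag{8}$$

Let $L$ be a best rank-$k$ approximation to $\Sigma^{-1/2}F$. Each $P_a\Sigma^{1/2}L$ has rank at most $k$, so
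$$\tau_k(P_aF)^2\le\|P_a\Sigma^{1/2}(\Sigma^{-1/2}F-L)\|_F^2\le\kappa^{a/J}\|P_a(\Sigma^{-1/2}F-L)\|_F^2 .$$
The range of $\Pi_a$ lies in that of $P_a$. Hence $\Pi$ is an orthogonal projection of rank at most $Jk$, and
$$\|\Sigma^{-1/2}(I-\Pi)F\|_F^2\le\sum_a\kappa^{-(a-1)/J}\tau_k(P_aF)^2\le\kappa^{1/J}\tau^2 .$$
Since $\Gamma=(I-\Pi)+\delta\Pi$ and $\delta\|F\|_F\le\sigma$,
$$\Phi^{\mathsf{avg}}(\Gamma)\le2\kappa^{1/J}\tau^2+2\sigma^2 .$$
Proposition 3.2 and (8) prove the first claim.

In the commuting case, let $\Pi$ instead project onto $k$ common eigenvectors with the largest eigenvalues of $\Sigma^{-1}FF^\top$. Then $\|\Sigma^{-1/2}(I-\Pi)F\|_F=\tau$, and the same argument applies. ∎

### 6.4 Proof of Theorem 5.3

We use a gap version of exact cover. Its use in reductions to linear systems follows Arora, Babai, Stern and Sweedyk [4].

**Fact 6.8 (Bellare, Goldwasser, Lund and Russell [5]; see [4]).** Fix $g>1$. Given a set system and an integer $r$, it is NP-hard to distinguish whether some $r$ sets partition the universe, or no collection of at most $gr$ sets covers it.

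Take $g=3J$. Let $N$ be the number of sets; we may assume $1\le r<N$ and that $N$ is large. Let $U$ be the element-by-set incidence matrix, and let $x_0$ be the minimum-norm solution of $Ux=\mathbf 1$. If there is no solution, or if $\|x_0\|^2>r$, then no partition by $r$ sets exists and we reject.

Otherwise, let $P_0$ be the orthogonal projection onto $\ker U$, and define
$$Q=2rP_0-x_0x_0^\top,\qquad\widehat Q=Q\otimes\mathbf 1_N\mathbf 1_N^\top .$$
Each set thus has $N$ copies. Use $t=q=N^2$ blocks of size one, and put
$$A=\operatorname{off}(\widehat Q),\qquad k=(r+1)N,\qquad\rho=4rN .$$
Since $\|Q\|\le2r$, we have $\|A\|\le\rho$.

**Case 1: a partition exists.** Let $x$ be its indicator, and write $x_0=x-h$ with $h=P_0x$. Both $\|x\|^2$ and $\|h\|^2$ are at most $r$, so
$$x_0x_0^\top\preceq2xx^\top+2hh^\top\preceq2r\operatorname{diag}(x)+2rP_0 .$$
It follows that
$$\Delta:=\widehat Q+2rN\operatorname{diag}(x)\otimes I_N\ \succeq\ \big(Q+2r\operatorname{diag}(x)\big)\otimes\mathbf 1_N\mathbf 1_N^\top\ \succeq\ 0 .$$
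Moreover $\operatorname{off}(\Delta)=A$, $\operatorname{rank}\Delta\le N+rN=k$, and $\|\Delta\|\le\rho$.

**Case 2: no $3Jr$ sets cover.** Let $\Delta\succeq0$ have rank at most $Jk$. Write
$$\Delta=\widehat Q+\operatorname{diag}(v)+W,\qquad W=\operatorname{off}(\Delta)-A,\qquad\delta=\|W\|_F .$$
The matrix $\operatorname{diag}(v)+W$ has rank at most $Jk+N$. By Weyl's inequality for singular values, at most $Jk+N$ coordinates have $|v_i|>\delta$. Call these coordinates bad.

At most $J(r+1)+1\le3Jr$ sets have all their copies bad. These sets miss some element of the universe. Let $z\in\{0,1\}^N$ be the row of $U$ for that element. Then $P_0z=0$ and $z^\top x_0=1$, so $z^\top Qz=-1$.

Every set in the support of $z$ has a copy that is not bad. Choose one such copy for each, and let $\hat z$ be the indicator of the chosen coordinates. Since $\|\hat z\|^2\le N$,
$$0\le\hat z^\top\Delta\hat z\le-1+2\delta N .$$
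Hence $\delta\ge1/(2N)$.

**Conclusion.** Apply Lemma 6.7 with $\Lambda=2^{N^7}$ and $\kappa=\kappa_\Lambda$. The instance has polynomial size, with $w\le8N^4$, $\log\kappa=O(N^9)$ and $p=O(N^{13})$. Also $k\lceil\log_2\kappa\rceil\le n/4$.

In Case 1, $\mathrm{OPT}_k\le C$. The supposed algorithm therefore outputs $\Gamma$ with
$$\Phi^{\mathsf{avg}}(\Gamma)\le C2^{\sqrt p}=2^{O(N^{6.5})}.$$
In Case 2, every $\Gamma\in\mathcal G_{Jk}$ has
$$\Phi^{\mathsf{avg}}(\Gamma)\ge\frac{2^{2N^7}}{16w^4N^4}.$$
Computing $\Phi^{\mathsf{avg}}$ distinguishes the two cases. ∎

## 7 Discussion and Future Directions

An exact, differentiable formula for the downstream risk does not make optimal pretraining tractable. In the model of [14], a narrow representation with small risk can exist and still be hard to find, even with perfect population knowledge. Our results also give a computational reason to use wide representations: a logarithmic factor of additional width lets a spectral method compete with the best narrow one.

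The lower bounds are worst-case statements, and their constants inherit the weakness of those in the PCP theorem. They do not contradict the good performance of gradient descent on the instances simulated in [14]. Finding natural ensembles on which that method is provably optimal remains open.

Two quantitative gaps remain. At width $k$, we place the optimal exponent of $\kappa$ between $1/6$ and $1$ but do not determine it. At width $Jk$, our lower bound for large $J$ uses condition numbers that grow with the dimension. It would be interesting to prove a $\kappa^{c(J)}$ lower bound for every fixed $J$ and large fixed $\kappa$, and to decide whether logarithmic widening is necessary for a constant factor.

## References

[1] B. Adlam and J. Pennington. Understanding double descent requires a fine-grained bias-variance decomposition. *NeurIPS*, 2020.

[2] D. Aharonov, A. Harrow, Z. Landau, D. Nagaj, M. Szegedy and U. Vazirani. Local tests of global entanglement and a counterexample to the generalized area law. *FOCS*, 2014.

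[3] S. Amari et al. When does preconditioning help or hurt generalization? *ICLR*, 2021.

[4] S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* 54, 1997.

[5] M. Bellare, S. Goldwasser, C. Lund and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. *STOC*, 1993.

[6] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

[7] S. Friedland and A. Torokhti. Generalized rank-constrained matrix approximations. *SIAM J. Matrix Anal. Appl.* 29, 2007.

[8] I. M. Gelfand and V. A. Ponomarev. Remarks on the classification of a pair of commuting linear transformations in a finite-dimensional space. *Funct. Anal. Appl.* 3, 1969.

[9] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32, 2011.

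[10] D. Gross and J. Eisert. Quantum Margulis expanders. *Quantum Inf. Comput.* 8, 2008. arXiv:0710.0651.

[11] N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[12] M. Hardt, R. Meka, P. Raghavendra and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

[13] Y. Jin, K. Balasubramanian and D. Paul. Meta-learning with generalized ridge regression: high-dimensional asymptotics, optimality and hyper-covariance estimation. arXiv:2403.19720.

[14] Y. Li, S. Sen and B. Adlam. Understanding optimal feature transfer via a fine-grained bias-variance analysis. arXiv:2404.12481.

[15] V. Njaradi, C. Dominé, R. Swanson, M. Mondelli and A. Saxe. Optimal representation size: high-dimensional analysis of pretraining and linear probing. arXiv:2605.20105.

[16] E. Oravkin and P. Rebeschini. On optimal interpolation in linear regression. *NeurIPS*, 2021.

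[17] J. Saunderson, V. Chandrasekaran, P. Parrilo and A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.* 33, 2012.

[18] Y. Sun, A. Narang, H. I. Gulluk, S. Oymak and M. Fazel. Towards sample-efficient overparameterized meta-learning. *NeurIPS*, 2021.

[19] L. Tunçel, S. Vavasis and J. Xu. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678.

[20] K. N. Varma and B. Hassibi. Optimal implicit bias in linear regression. arXiv:2506.17187.

[21] D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.

## Appendix A: Proof of Proposition 3.2

Put $\theta=\Sigma^{1/2}\beta$ and $G=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. Then $0\prec G\preceq I$ and $\Phi=\|G\theta\|^2$. If $\operatorname{rank}(I-\Gamma)\le n/4$, then $G$ differs from $\Sigma^{-1}$ by a matrix of rank at most $n/4$. In that case, interlacing and Assumption 3.1 show that
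$$\text{at most }n/2\text{ eigenvalues of }G\text{ are smaller than }1/M. \tag{9}$$
We use (9) only for the upper bounds.

### A.1 Asymptotic Quantities

Let $L=\Gamma^{-1/2}\Sigma^{1/2}$. Then $LL^\top=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ and $L^\top L=G^{-1}$. If $g_i$ are the eigenvalues of $G$, then $x_i=g_i/(g_i+b_0)$. The identity
$$LL^\top(I+b_0LL^\top)^{-2}=L(I+b_0L^\top L)^{-2}L^\top$$
and the definitions give
$$\mathfrak B=\|(G+b_0I)^{-1}G\theta\|^2,\qquad\sum_i(1-x_i)=n,\qquad1+\mathcal V=\frac n{\sum_ix_i(1-x_i)} .$$

**Lower bounds.** Since $g_i\le1$, we have $n\ge pb_0/(1+b_0)$. As $p\ge2n$, this gives $b_0\le1$, and hence $\mathfrak B\ge\Phi/4$. By Cauchy–Schwarz, $\sum_i(1-x_i)^2\ge n^2/p$, so $\mathcal V\ge n/p\ge1/M$. Thus $\mathfrak R\ge\Phi/4+\sigma^2/M$.

**Upper bound.** By (9), the indices with $g_i\ge1/M$ contribute at least $n/2$ to $\sum_i(1-x_i)$. Each contributes at most $Mb_0$, so $b_0\ge1/(2M^2)$ and $\mathfrak B\le4M^4\Phi$. On these indices $x_i\ge1/(1+M)$, so $1+\mathcal V\le4M$. Therefore $\mathfrak R\le16M^5(\Phi+\sigma^2)$.

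### A.2 Finite-Sample Quantities

The matrix $\widetilde X=X\Sigma^{-1/2}$ has independent standard Gaussian entries. Let the columns of $W$ be an orthonormal basis of its kernel, and put
$$\Psi=W(W^\top GW)^{-1}W^\top .$$
The vector $\hat\theta=\Sigma^{1/2}\hat\beta$ minimizes $u^\top Gu$ over $\theta+\widetilde X^+\varepsilon+\ker\widetilde X$. Hence
$$\hat\theta-\theta=-\Psi G\theta+(I-\Psi G)\widetilde X^+\varepsilon .$$
It follows that
$$B=\|(\mathbb E\Psi)G\theta\|^2,\qquad R=\mathbb E\|\Psi G\theta\|^2+\sigma^2\,\mathbb E\|(I-\Psi G)\widetilde X^+\|_F^2. \tag{10}$$

**Lower bounds.** Since $G\preceq I$, we have $\Psi\succeq WW^\top$. Rotational invariance gives $\mathbb E\Psi\succeq(1-n/p)I\succeq I/2$, and so $B\ge\Phi/4$.

The first term of $R$ in (10) is at least $B$ by Jensen's inequality. The ranges of $\Psi$ and $\widetilde X^+$ are orthogonal, so the second term is at least
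$$\sigma^2\,\mathbb E\|\widetilde X^+\|_F^2=\frac{\sigma^2n}{p-n-1}\ge\frac{\sigma^2}M .$$
The equality is the formula for the mean of an inverse Wishart matrix.

For a ridge parameter $\lambda_0>0$, the formula for $B$ holds with $\Psi$ replaced by
$$\lambda_0(\widetilde X^\top\widetilde X+\lambda_0G)^{-1}\succeq\lambda_0(\widetilde X^\top\widetilde X+\lambda_0I)^{-1}\succeq WW^\top .$$
Thus $B\ge\Phi/4$ again, as claimed in Remark 4.3.

**Upper bound.** Work in an eigenbasis of $G$. Split $\widetilde X=(X_1\ X_2)$, where $X_1$ contains the $r=\lfloor n/2\rfloor$ columns belonging to the smallest eigenvalues. For $u=(u_1,u_2)\in\ker\widetilde X$, we have $u_1=-X_1^+X_2u_2$. By (9), $u^\top Gu\ge\|u_2\|^2/M$. Therefore
$$\|\Psi\|\le M\big(1+\|X_1^+\|^2\|X_2\|^2\big).$$

The matrices $X_1$ and $X_2$ are independent, and the standard Gaussian norm bound gives $\mathbb E\|X_2\|^4\le Cp^2$. For an $n\times r$ Gaussian matrix with $n\ge r\ge2$, [11, Proposition A.3] gives
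$$\mathbb P\big(\|X_1^+\|>s\big)\le\left(\frac{e\sqrt n}{(n-r+1)s}\right)^{n-r+1}\qquad(s>0).$$
Since $n-r+1\ge n/2\ge8$, integration yields $\mathbb E\|X_1^+\|^4\le C/n^2$. Thus $\mathbb E\|\Psi\|^2\le CM^4$.

Finally, $\Psi$ depends only on $\ker\widetilde X$, which is independent of $\widetilde X\widetilde X^\top$. By (10),
$$R\le\mathbb E\|\Psi\|^2\,\Phi+\sigma^2\,\mathbb E(1+\|\Psi\|)^2\,\frac n{p-n-1}\le CM^4(\Phi+\sigma^2).\qquad∎$$
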